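# The Detection Boundary for Edge Dependence in a Single Network, and a Kernel Stein Test That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is usually observed only once, and a basic question in modelling it is whether its edges are independent. We determine when this can be decided without a parametric model for the dependence. The null model is a dense stochastic blockmodel on $n$ vertices with $L$ known groups. The alternative is any random graph which is exchangeable within groups, has conditional edge probabilities bounded away from 0 and 1, and satisfies Dobrushin's condition. We show that the minimax separation in Kullback–Leibler divergence has exact order $n^{L/(L+8)}$, whether the edge probabilities are specified or estimated. For Erdős–Rényi graphs this is $n^{1/9}$. The rate is attained by a graph kernel Stein statistic built from one smoothed Weisfeiler–Lehman round and graphlets on three vertices. The proof rests on a structure theorem: the log-likelihood ratio of every such alternative is an explicit function of its degrees and triangle counts, up to a remainder of bounded variance.

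## 1 INTRODUCTION

Many models for network data, including Erdős–Rényi graphs and stochastic blockmodels, treat the edges as independent. In social and biological networks this assumption is often in doubt, and typically only one network is available for checking it. If the form of the dependence is unknown, how strong must it be before one network reveals it?

Existing power guarantees specify that form in advance. Dan and Bhattacharya (2020) obtain optimal tests when the alternative also has independent edges. Lei (2016), Gao and Lafferty (2017) and Grübel (2026) consider edges which are independent given latent vertex variables. For interacting edges, Bresler and Nagaraj (2018) find the single-sample threshold against the two-star model, and Ghosh et al. (2026) develop tests for exponential random graph models (ERGMs) from chosen subgraph counts.

Fatima and Reinert (2025), building on Xu and Reinert (2021), propose the IRG-gKSS test for inhomogeneous random graphs, which needs one network and no alternative model. In their experiments it detects dependent edges when Weisfeiler–Lehman (WL) or graphlet kernels are used. Their theory, however, concerns product kernels, and their power bound assumes independent edges. They leave open the choice of kernel and the case of a composite null hypothesis.

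In this paper we settle the questions of power, kernel choice and composite nulls, in the minimax sense, for dense blockmodels and all weakly dependent exchangeable alternatives. This class is nonparametric and allows interactions of every order. To our knowledge, no power guarantee over it was previously available. The contributions are the following.

1. We prove that the detection boundary in Kullback–Leibler divergence is $n^{L/(L+8)}$, with no logarithmic gap.
2. We attain it with an explicit kernel Stein statistic. Thus deeper WL iterations and larger graphlets cannot improve the worst-case rate.
3. We obtain the same rate for the composite hypothesis that the edges are independent.
4. We show that every model in the class is approximately a Markov graph, and that the degrees of any half of a group are within bounded divergence of an independent sample.

The last item has several antecedents. Frank and Strauss (1986) proved that an exchangeable graph in which disjoint edges are exactly conditionally independent is determined by star and triangle counts. For a fixed ferromagnetic ERGM, Winstein (2026) approximates the conditional log-odds of an edge by a linear combination of local two-star and triangle counts; see also Fang et al. (2025). We assume no form for the Hamiltonian, and an arbitrary function of the degree replaces the two-star term. Near-independence of degrees in Erdős–Rényi graphs is due to McKay and Wormald (1990, 1997) and Liebenau and Wormald (2017).

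## 2 BACKGROUND

### 2.1 Models with Independent Edges

The $n$ vertices are divided into known groups $V_1,\dots,V_L$ of sizes $n_1,\dots,n_L$, and $g_u$ is the group of $u$. Let $E$ be the set of the $N=\binom n2$ vertex pairs. A graph is a vector $x\in\{0,1\}^E$. We write $x^{(s,1)}$ and $x^{(s,0)}$ for $x$ with coordinate $s$ set to 1 and 0, and put $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$.

For a symmetric $L\times L$ matrix $\mathbf p$, let $P_{\mathbf p}$ be the law under which the pairs $s=uv$ are edges independently, with probabilities $p_s=p_{g_ug_v}$. The *degree vector* $\mathbf d_u\in\mathbb Z^L$ lists the numbers of neighbours of $u$ in each group. For $u\in V_i$, its law under $P_{\mathbf p}$ is
$$\pi_i=\bigotimes_{j=1}^L\mathrm{Bin}(n_{ij},p_{ij}),\qquad n_{ij}=n_j-\mathbf 1\{i=j\}.$$

The *type* $\gamma$ of a vertex triple is the multiset of its three groups. We use the centred edge counts and the signed triangle counts of Bubeck et al. (2016),
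$$W_{ij}(\mathbf p;x)=\sum_{s\text{ joining }V_i\text{ and }V_j}(x_s-p_s),\qquad T_\gamma(\mathbf p;x)=\sum_{\{u,v,w\}\text{ of type }\gamma}\ \prod_{s\in\{uv,uw,vw\}}(x_s-p_s).$$

### 2.2 Models with Dependent Edges

For a law $Q$ on graphs with full support, let $q_s(x)$ be the conditional probability of the edge $s$ given all other coordinates. The *influence matrix* $J$ has entries $J_{st}=\max_x|\Delta_tq_s(x)|$.

If $Q$ is invariant under permutations within groups, its marginal edge probabilities form an $L\times L$ matrix $\bar{\mathbf p}$. With $\bar P=P_{\bar{\mathbf p}}$,
$$\mathrm{KL}(Q\|P_{\mathbf p})=\mathrm{KL}(Q\|\bar P)+\mathrm{KL}(\bar P\|P_{\mathbf p}).\tag{1}$$
The first term on the right is the total correlation of the edges. It is the divergence from $Q$ to the nearest model with independent edges.

### 2.3 Graph Kernel Stein Statistics

The Stein operator of $P_{\mathbf p}$ used by Fatima and Reinert (2025) can be written as $\mathcal Af(x)=N^{-1}\sum_s(p_s-x_s)\Delta_sf(x)$. Their statistic is the supremum of $|\mathcal Af(x)|$ over the unit ball of a reproducing kernel Hilbert space. For a kernel $K(x,y)=\sum_mF_m(x)F_m(y)$, its square is $\sum_m(\mathcal AF_m(x))^2$.

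## 3 A STEIN TEST

### 3.1 The Test Statistic

Set
$$r_n=n^{L/(L+8)},\qquad \epsilon=n^{-2/(L+8)},\qquad\text{so that}\qquad r_n=n\epsilon^4=\epsilon^{-L/2}.$$
For a vertex in $V_i$, we standardise a degree vector $d$ as
$$z(d)=n^{-1/2}(d_j-n_{ij}p_{ij})_{j\le L}.\tag{2}$$

We bin $z$ on a grid which coarsens away from the origin. Let $y_0=0$ and $y_{m+1}=y_m+\epsilon(1+y_m)^6$, stopping at the first $y_m\ge\log n$. The points $\pm y_m$ delimit finitely many half-open intervals. A product of $L$ such intervals is a *box*, and halving every side of a box gives $2^L$ *cells*. We write $d\in I$ when $z(d)$ lies in the cell $I$.

For a cell $I$ with centre $z_I$, put
$$a_I=1+|z_I|^2,\qquad \lambda_{iI}=\min\{a_I/\pi_i(I),\ nr_n\}.$$
Capping the weights of light cells is familiar from distribution testing; see Acharya et al. (2015). Define
$$U_i=\frac1{n_i-1}\sum_{\substack{u,v\in V_i\\ u\ne v}}\sum_I\lambda_{iI}\big(\mathbf 1\{\mathbf d_u\in I\}-\pi_i(I)\big)\big(\mathbf 1\{\mathbf d_v\in I\}-\pi_i(I)\big).$$
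Our statistic, which can be computed in $O(n^3)$ operations, is
$$\Psi(\mathbf p;x)=\frac1{r_n}\sum_iU_i+\frac1{n^3}\sum_\gamma T_\gamma^2+\frac1{n^2}\sum_{i\le j}W_{ij}^2.\tag{3}$$

### 3.2 Choice of Kernel

We have $N\mathcal AW_{ij}=-W_{ij}$ and $N\mathcal AT_\gamma=-3T_\gamma$. On functions of $\mathbf d_u$, with $u\in V_i$, the operator $N\mathcal A$ is the generator of an irreducible birth–death chain with stationary law $\pi_i$. Hence some function $f_{iI}$ solves $N\mathcal Af_{iI}(\mathbf d_u)=\mathbf 1\{\mathbf d_u\in I\}-\pi_i(I)$. Put $F_{iI}=\sum_{u\in V_i}f_{iI}(\mathbf d_u)$ and
$$\frac{K(x,y)}{N^2}=\sum_{i,I}\frac{\lambda_{iI}F_{iI}(x)F_{iI}(y)}{r_n(n_i-1)}+\sum_\gamma\frac{T_\gamma(x)T_\gamma(y)}{9n^3}+\sum_{i\le j}\frac{W_{ij}(x)W_{ij}(y)}{n^2}.$$
Then $\Psi$ is the squared IRG-gKSS statistic of $K$, with the terms $u=v$ removed.

One WL round, started from the group labels, gives $u$ the label $(g_u,\mathbf d_u)$. So the first part of $K$ is a smoothed WL kernel of height one. The other parts use only labelled graphlets on at most three vertices.

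### 3.3 The Test

**Algorithm 1** (assessing the fit of $P_{\mathbf p}$ at level $\alpha$).

1. Choose $M\ge1/\alpha$ and simulate independent networks $x^1,\dots,x^M$ from $P_{\mathbf p}$.
2. Count the number $M'$ of indices $m$ with $\Psi(\mathbf p;x^m)\ge\Psi(\mathbf p;x)$, where $x$ is the observed network.
3. Reject if $(1+M')/(1+M)\le\alpha$.

Suppose instead that $\mathbf p$ is unknown, with entries in $[\kappa,1-\kappa]$. Let $\hat{\mathbf p}$ be the matrix of observed edge frequencies, each rounded to the nearest point of $n^{-1}\mathbb Z\cap[\kappa,1-\kappa]$; this is Le Cam's discretisation device. The *estimated test* rejects when $\Psi(\hat{\mathbf p};x)$ exceeds a constant $K_\alpha$.

## 4 THEORETICAL PROPERTIES

Fix $L\ge1$ and $\kappa\in(0,1/4)$, and suppose that $n_i\ge\kappa n$ for all $i$. Let $\mathcal C_n$ be the class of laws satisfying the following assumption.

**Assumption 4.1.**

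- (i) $Q$ is invariant under vertex permutations which preserve each group.
- (ii) $\kappa\le q_s(x)\le1-\kappa$ for all $s$ and $x$.
- (iii) The spectral norm of $J$ is at most $1-\kappa$.

For $L=1$, item (iii) is Dobrushin's condition $\sum_tJ_{st}\le1-\kappa$. For example, an ERGM with coefficients $\beta_m$ and motifs with $e_m$ edges belongs to $\mathcal C_n$, for small $\kappa$, under the high-temperature condition $\frac12\sum_m|\beta_m|e_m(e_m-1)<1$ of Reinert and Ross (2019).

**Theorem 4.2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are positive constants $C_*,c_*,n_0$ depending only on $(L,\kappa,\alpha,\beta)$, and $K_\alpha$ depending only on $(L,\kappa,\alpha)$, such that the following hold for $n\ge n_0$.*

*(a) Let $\mathbf p$ have entries in $[\kappa,1-\kappa]$. Algorithm 1 has size at most $\alpha$. It has power at least $1-\beta$ against every $Q\in\mathcal C_n$ with*
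$$\mathrm{KL}(Q\|P_{\mathbf p})\ge C_*\,n^{L/(L+8)}.$$

*(b) The estimated test has size at most $\alpha$ under every law in $\mathcal C_n$ with independent edges. It has power at least $1-\beta$ against every $Q\in\mathcal C_n$ with*
$$\mathrm{KL}(Q\|\bar P)\ge C_*\,n^{L/(L+8)}.$$

*(c) Let $\mathbf p$ have entries in $[2\kappa,1-2\kappa]$. Every test with size at most $\alpha$ under $P_{\mathbf p}$ has power less than $1-\beta$ against some $Q\in\mathcal C_n$ with*
$$\mathrm{KL}(Q\|P_{\mathbf p})\ge\mathrm{KL}(Q\|\bar P)\ge c_*\,n^{L/(L+8)}.$$

**Remark 4.3.**

1. Part (a) includes alternatives whose edge probabilities equal those of the null model.
2. The total correlation is $O(n)$ throughout $\mathcal C_n$, by (5) and (8) below. This order is attained: take $\epsilon=1$ in Steps 1 and 2 of Section A.6.
3. Assumption (i) cannot be dropped. Match the elements of $E$ into couples $\{s,t\}$, and multiply $P_{\mathbf p}$ by $\prod(1\pm\kappa(x_s-p_s)(x_t-p_t))$, with one sign for each couple. For $\mathbf p$ as in (c), these laws satisfy (ii) and (iii) and have divergence of order $n^2$. Their average over the signs is exactly $P_{\mathbf p}$, so no test detects them all.

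Two structural results lie behind Theorem 4.2. For $u\in V_i$, let $\mu_i$ and $\bar\mu_i$ be the laws of $\mathbf d_u$ under $Q$ and $\bar P$. Write $\bar X_s=X_s-\bar p_s$ and $\sigma_s^2=\bar p_s(1-\bar p_s)$. For a triple $\{u,v,w\}$ of type $\gamma$, define
$$\varphi_i=\log\frac{\mu_i}{\bar\mu_i},\qquad \tau_\gamma=\frac{\mathbb E_Q[\bar X_{uv}\bar X_{uw}\bar X_{vw}]}{\sigma_{uv}^2\sigma_{uw}^2\sigma_{vw}^2},\qquad \tau=\max_\gamma|\tau_\gamma|.$$
From now on, $C$ and $c$ are positive constants depending only on $(L,\kappa)$, and $n$ is sufficiently large.

**Theorem 4.4.** *Let $Q\in\mathcal C_n$.*

*(a) We have $\tau\le C/n$ and*
$$\log\frac{Q(x)}{\bar P(x)}=\sum_u\varphi_{g_u}(\mathbf d_u)+\sum_\gamma\tau_\gamma T_\gamma(\bar{\mathbf p};x)+R(x),\tag{4}$$
*where $\mathbb E_Q(\Delta_sR)^2\le Cn^{-2}$ for all $s$, and $\mathrm{Var}_Q(R)\le C$.*

*(b) We have*
$$\mathrm{KL}(Q\|\bar P)\le C(1+n^3\tau^2)+\sum_in_i\big\{\mathrm{KL}(\mu_i\|\bar\mu_i)+\mathrm{KL}(\bar\mu_i\|\mu_i)\big\}.$$

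**Theorem 4.5.** *Let $Q\in\mathcal C_n$ and $S\subset V_i$ with $|S|\le n_i/2$. The law $Q_S$ of $(\mathbf d_u)_{u\in S}$ satisfies $\mathrm{KL}(Q_S\|\mu_i^{\otimes S})\le C$.*

We sketch how these results lead to Theorem 4.2. Complete proofs are in the Supplementary Material.

*Sketch of proof.* By Theorem 4.4, a large divergence must appear in the edge counts, the triangle counts or a degree distribution. By Theorem 4.5, the degrees behave like a sample of size of order $n$. Assumption 4.1 forces $\varphi_i$ to have bounded second derivatives in $z$. We are therefore testing a twice differentiable density in dimension $L$. The squared testing radius for that problem is $n^{-8/(L+8)}$ per observation (Ingster, 1987; Arias-Castro et al., 2018), and multiplying by $n$ gives $r_n$. For the lower bound, we embed Ingster's construction in the degree distribution. ∎

## 5 CONCLUSION

For weakly dependent exchangeable networks, one observation suffices to detect every departure from a dense blockmodel whose divergence exceeds a constant times $n^{L/(L+8)}$, and no smaller order will do. Degrees and triangles carry enough information to reach this boundary. This gives a theoretical basis for combining the two kernels which Fatima and Reinert (2025) found useful in practice.

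The results concern rates. The constants are not optimised, and although Algorithm 1 is valid for every $n$, its power guarantee requires large $n$. Sparse graphs, unknown groups and interactions beyond Dobrushin's condition remain open.

# Supplementary Material

## A PROOFS OF RESULTS STATED IN THE MAIN TEXT

Unless stated otherwise, $X\sim Q\in\mathcal C_n$. We use the following notation.

- $\ell_s=\operatorname{logit}q_s=\Delta_s\log Q$ and $\theta_s=\operatorname{logit}\bar p_s$.
- $\sigma_{ij}^2=\bar p_{ij}(1-\bar p_{ij})$.
- $\nabla_jf(d)=f(d+e_j)-f(d)$, where $e_j$ is the $j$th unit vector.
- The *row* of $u$ is $(X_{uw})_{w\ne u}$.
- $O_2(a)$ is a random variable with $L^2(Q)$ norm at most $Ca$.

### A.1 Preliminaries

We use two published results.

*Marton (2019, Theorem 2 and Corollary 2).* Let a law $Q$ on a finite discrete cube satisfy (ii) and (iii). Then for every law $Q'$, with conditional probabilities $q_s'$, and every function $f$,
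$$\mathrm{KL}(Q'\|Q)\le C\sum_s\mathbb E_{Q'}(q'_s-q_s)^2,\tag{5}$$
$$\max\{\mathrm{Ent}_Q(f^2),\ \mathrm{Var}_Q(f)\}\le C\sum_s\mathbb E_Q(\Delta_sf)^2.\tag{6}$$
Here $\mathrm{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. The variance bound is the usual linearisation of the entropy bound.

*McKay and Wormald (1990).* Let $d_1,\dots,d_m$ have average $\lambda(m-1)$, with $\lambda$ bounded away from 0 and 1, and let each $d_v$ be within $O(\sqrt m\log m)$ of the average. Their asymptotic formula shows that the number of graphs with these degrees is at most
$$C\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom m2}\prod_v\binom{m-1}{d_v}.\tag{7}$$

Put $\omega_{st}=n^{2-|s\cup t|}$. This equals $1$, $n^{-1}$ or $n^{-2}$ for equal, adjacent or disjoint pairs, and the symmetric matrix $\omega$ has bounded row sums. The next lemma combines symmetry with the arguments of Dobrushin (1970) and Külske (2003).

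**Lemma A.1.** *Let $A\subset E$, and let $h$ satisfy $|\Delta_sh|\le h_s$ for constants $h_s$.*

*(a) $J_{st}+|\Delta_t\ell_s|\le C\omega_{st}$.*

*(b) For $t\in A$, flipping $X_t$ changes $\mathbb E[h\mid X_A]$ by at most $h_t+C\sum_{s\notin A}h_s\omega_{st}$.*

*(c) Given $X_A$, the probability that $h$ differs from its conditional mean by more than $y$ is at most $2\exp(-cy^2/\sum_{s\notin A}h_s^2)$.*

*Proof.* The matrix $\Gamma=\sum_{m\ge0}J^m$ is nonnegative and has norm at most $1/\kappa$, so its entries sum to at most $N/\kappa$. It is invariant under the permutations in (i), and the orbit of $(s,t)$ has at least $cn^{|s\cup t|}$ elements. Thus $J_{st}\le\Gamma_{st}\le C\omega_{st}$. With (ii), this gives (a).

For (b), run Glauber dynamics outside $A$ with each of the two boundary conditions, coupling the updates optimally. A stationary law of the pair couples the two conditional laws. Its vector $\rho$ of disagreement probabilities satisfies $\rho\le J\rho+\mathbf 1_{\{t\}}$. Hence $\rho_s\le\Gamma_{st}$, which gives (b).

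For (c), reveal the coordinates outside $A$ one at a time. By (b), the martingale increment at $t$ is at most $C\sum_{s\notin A}h_s\omega_{st}$. Since $\omega$ has bounded norm, Azuma's inequality gives the claim. ∎

Note that $\mathbb Eq_s=\bar p_s$ and $\sum_tJ_{st}^2\le C/n$. Lemma A.1 and Taylor's theorem therefore give
$$\|q_s-\bar p_s\|_4\le Cn^{-1/2},\qquad \ell_s-\theta_s=\sigma_s^{-2}(q_s-\bar p_s)+O_2(1/n),\tag{8}$$
$$|\mathbb E[\bar X_s\mid X_A]|\le C\sum_{t\in A}\omega_{st}\qquad(s\notin A).\tag{9}$$

Until the end of Section A.4, $z$ is defined by (2) with $\bar{\mathbf p}$ in place of $\mathbf p$. By Lemma A.1(c), it has sub-Gaussian tails under both $\mu_i$ and $\bar\mu_i$.

**Lemma A.2.** *Let $u\in V_i$, $s=uv$ and $t=uw\neq s$. Let $q_s^u$ be the conditional probability of the edge $s$ given the rest of the row of $u$. Then*
$$\operatorname{logit}q_s^u=\theta_s+\Delta_s\varphi_i(\mathbf d_u),\qquad |\Delta_tq_s^u|\le J_{st}+Cn^{-2}.\tag{10}$$
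*The law of the row satisfies (6). Moreover, $\Delta_s\varphi_i(\mathbf d_u)=O_2(n^{-1/2})$, and*
$$|\nabla_j\nabla_l\varphi_i|\le\frac Cn,\qquad|\nabla_j\varphi_i|\le\frac{C(1+|z|)}{\sqrt n},\qquad|\varphi_i|\le C(1+|z|^2).\tag{11}$$

*Proof.* By (i), the law of the row has density $e^{\varphi_i(\mathbf d_u)}$ with respect to its law under $\bar P$. This gives the identity in (10).

Next, $q_s^u$ is a conditional expectation of $q_s$. We have $J_{ss}=0$, and the sum of $\omega_{ss'}\omega_{s't}$ over pairs $s'$ not containing $u$ is $O(n^{-2})$. So Lemma A.1(b) gives the inequality in (10). Consequently the row satisfies (ii) and (iii) with $\kappa/2$ in place of $\kappa$, and hence (6).

The first bound in (11) follows from (10). By (8), (10) and Jensen's inequality, $\Delta_s\varphi_i(\mathbf d_u)=O_2(n^{-1/2})$. Thus $|\nabla_j\varphi_i|\le Cn^{-1/2}$ at some point with $|z|\le C$, and summing second differences gives the second bound. Finally, take a ball $|z|\le C$ with mass at least $1/2$ under both $\mu_i$ and $\bar\mu_i$. On it $\varphi_i$ has bounded oscillation, and therefore is bounded. Summing first differences gives the third bound. ∎

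### A.2 Proof of Theorem 4.4(a)

Fix $s=uv$ with $u\in V_i$ and $v\in V_j$. Let $V'$ be the set of the other vertices, and put $V_l'=V_l\cap V'$. Let $X^u=(X_{uw})_{w\in V'}$ and $X^v=(X_{vw})_{w\in V'}$, and let $Z$ be the graph induced on $V'$.

**Step 1: removing the distant edges.** For fixed rows $x^u,x^v$, let $G(x^u,x^v)=\mathbb E\,\ell_s(x^u,x^v,Z)$, where $Z$ has its marginal law.

Each coordinate of $Z$ changes $\ell_s$ by $O(n^{-2})$. By Lemma A.1(c), $\ell_s=\mathbb E[\ell_s\mid X^u,X^v]+O_2(1/n)$. By Lemma A.1(b), each of the $2(n-2)$ conditioned coordinates changes the conditional mean of $\ell_s(x^u,x^v,Z)$ by $O(n^{-2})$. That conditional mean is therefore within $C/n$ of $G(x^u,x^v)$. Hence
$$\ell_s=G(X^u,X^v)+O_2(1/n).$$

The first differences of $G$ are $O(1/n)$. For $w\ne w'$ the pairs $uw$ and $vw'$ are disjoint. Since difference operators commute,
$$\Delta_{uw}\Delta_{vw'}\ell_s=\Delta_s\Delta_{vw'}\ell_{uw}=O(n^{-2}).\tag{12}$$
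The same bound holds for $\Delta_{uw}\Delta_{vw'}G$.

**Step 2: separating the two rows.** Let $a_l,b_l,k_l$ count the vertices of $V_l'$ adjacent to $u$, to $v$, and to both. By (i), $G$ is a function of $(\mathbf a,\mathbf b,\mathbf k)$. Let $(\mathbf a^0,\mathbf b^0,\mathbf k^0)$ be the mean of this vector under $\bar P$, rounded to integers, and let $\rho$ be the distance from it. By (9) and Lemma A.1(c), $\rho/\sqrt n$ has sub-Gaussian tails.

Work on a lattice cube of side $cn$ around this centre. There, each of the four values of $(X_{uw},X_{vw})$ occurs for order $n$ vertices $w$ in every group, so all the following moves are available. Adding an edge from $u$ to $V'_l$ raises either $a_l$ alone, or both $a_l$ and $k_l$. Adding an edge from $v$ to $V'_{l'}$ raises either $b_{l'}$ alone, or both $b_{l'}$ and $k_{l'}$.

A difference in $k_l$ alone is obtained by subtracting the two moves at $u$, or the two moves at $v$. So all first differences of $G$ are $O(1/n)$. By (12), its second differences in the pairs of variables
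$$(a_l,b_{l'}),\quad(a_l,k_{l'}),\quad(k_l,b_{l'}),\quad(k_l,k_{l'})$$
are $O(n^{-2})$.

Let $\tilde\tau_l=O(1/n)$ be the first difference in $k_l$ at the centre. Summing along lattice paths, beginning with one from $\mathbf k$ to $\mathbf k^0$, gives on the cube
$$G=G(\mathbf a,\mathbf b^0,\mathbf k^0)+G(\mathbf a^0,\mathbf b,\mathbf k^0)-G(\mathbf a^0,\mathbf b^0,\mathbf k^0)+\sum_l\tilde\tau_l(k_l-k_l^0)+O(\rho^2/n^2).$$

Put $Y_l=\sum_{w\in V_l'}\bar X_{uw}\bar X_{vw}$. This differs from $k_l$ by an affine function of $(a_l,b_l)$, and the complement of the cube has probability $O(e^{-cn})$. Therefore
$$\ell_s=\psi(\mathbf a)+\psi'(\mathbf b)+\sum_l\tilde\tau_lY_l+O_2(1/n).\tag{13}$$
Here $\psi$ and $\psi'$ are extended beyond the cube by clipping their arguments, so their first differences are $O(1/n)$ everywhere.

**Step 3: identifying the degree terms.** For each $w\in V'$, the sum of $\omega_{vw,t}$ over the coordinates $t$ of $X^u$ is $O(1/n)$. Lemma A.1(b) and (9) give, uniformly,
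$$\mathbb E[\psi'(\mathbf b)\mid X^u]=\mathbb E\psi'(\mathbf b)+O(1/n),\qquad\mathbb E[Y_l\mid X^u]=O(1).\tag{14}$$
Thus (13) implies $\mathbb E[\ell_s\mid X^u]-\mathbb E\ell_s=\psi-\mathbb E\psi+O_2(1/n)$.

On the other hand, (8) gives $\mathbb E\ell_s=\theta_s+O(1/n)$. Conditioning (8) on $X^u$, and expanding the logit in (10) in the same way, gives
$$\mathbb E[\ell_s\mid X^u]-\theta_s=\sigma_s^{-2}(q_s^u-\bar p_s)+O_2(1/n)=\Delta_s\varphi_i(\mathbf d_u)+O_2(1/n).$$
The same argument applies to $v$. Substituting into (13),
$$\ell_s-\theta_s=\Delta_s\varphi_i(\mathbf d_u)+\Delta_s\varphi_j(\mathbf d_v)+\sum_l\tilde\tau_lY_l+O_2(1/n).\tag{15}$$

**Step 4: identifying the triangle terms.** By (14) and Lemma A.1(c), $Y_l=O_2(\sqrt n)$. Condition on all coordinates except $uw$ and $vw$. Then $X_{uw}$ and $X_{vw}$ have covariance $O(1/n)$, and their means are within $C/n$ of $q_{uw}$ and $q_{vw}$. By (8), the conditional mean of $\bar X_{uw}\bar X_{vw}$ is $O_2(1/n)$.

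By Cauchy–Schwarz, the off-diagonal terms of $\mathbb E[Y_lY_{l'}]$ therefore contribute $O(n^{-1/2})$ for each $w$. By (9), each diagonal term is $\sigma_{il}^2\sigma_{jl}^2+O(1/n)$. Hence
$$\mathbb E[Y_lY_{l'}]=\mathbf 1\{l=l'\}\,|V_l'|\,\sigma_{il}^2\sigma_{jl}^2+O(\sqrt n).$$

Multiply (15) by $Y_l$ and take expectations. The degree terms contribute $O(n^{-1/2})$, by (14) and Lemma A.2. Since $Y_l$ does not depend on $X_s$, (8) shows that the left side becomes
$$\sigma_s^{-2}\mathbb E[\bar X_sY_l]+O(n^{-1/2})=|V_l'|\,\sigma_{il}^2\sigma_{jl}^2\,\tau_{\{i,j,l\}}+O(n^{-1/2}).$$
It follows that $\tilde\tau_l=\tau_{\{i,j,l\}}+O(n^{-3/2})$. So $\tau\le C/n$, and (15) remains true with $\tau_{\{i,j,l\}}$ in place of $\tilde\tau_l$.

Since $Y_l=\Delta_sT_{\{i,j,l\}}(\bar{\mathbf p};X)$, this says that $\Delta_sR=O_2(1/n)$. The variance bound follows from (6). ∎

### A.3 Proof of Theorem 4.4(b)

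We construct a model involving only degrees which again satisfies Dobrushin's condition. Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/8]$ and to 0 on $[1/4,\infty)$. Put $\zeta(z)=\zeta_0(\log|z|/\log n)$, with $\zeta(0)=1$, and let $\tilde\varphi_i=\zeta\varphi_i$.

The derivatives of $\zeta$ of order $m=1,2$ are $O(|z|^{-m}/\log n)$, and they vanish for $|z|<n^{1/8}$. By (11),
$$\nabla_j\tilde\varphi_i=O(n^{-1/4}),\qquad\nabla_j\nabla_l\tilde\varphi_i=\zeta\,\nabla_j\nabla_l\varphi_i+O\Big(\frac1{n\log n}\Big).$$

Let $H=\sum_u\tilde\varphi_{g_u}(\mathbf d_u)$ and $\tilde Q\propto e^H\bar P$. The conditional probabilities of $\tilde Q$ satisfy $\tilde q_s=\bar p_s+o(1)$ uniformly, and disjoint pairs have no influence on each other. For $s=uv$ and $t=uw$ with $u\in V_i$,
$$\Delta_t\tilde q_s=\sigma_s^2\,\zeta\,\Delta_t\Delta_s\varphi_i(\mathbf d_u)+o(1/n).$$

Wherever $\zeta\neq0$, (10) and (11) give $q_s^u=\bar p_s+o(1)$. There,
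$$\sigma_s^2\,|\Delta_t\Delta_s\varphi_i(\mathbf d_u)|=|\Delta_tq_s^u|+o(1/n)\le J_{st}+o(1/n).$$
Each pair is adjacent to fewer than $2n$ others. So the influence matrix of $\tilde Q$ has norm at most $1-\kappa+o(1)$, and (5) applies with $\tilde Q$ as the reference law.

Under both $Q$ and $\bar P$, the probability that $\tilde\varphi$ and $\varphi$ differ at or next to some degree vector is $O(ne^{-cn^{1/4}})$. So (5), part (a) and $Y_l=O_2(\sqrt n)$ yield
$$\mathrm{KL}(Q\|\tilde Q)\le C\sum_s\mathbb E(\ell_s-\theta_s-\Delta_sH)^2\le C(1+n^3\tau^2).$$
By Jensen's inequality,
$$\mathrm{KL}(Q\|\bar P)=\mathrm{KL}(Q\|\tilde Q)+\mathbb E_QH-\log\mathbb E_{\bar P}e^H\le\mathrm{KL}(Q\|\tilde Q)+\mathbb E_QH-\mathbb E_{\bar P}H.$$
The last difference is $\sum_in_i\sum_d(\mu_i(d)-\bar\mu_i(d))\varphi_i(d)+o(1)$, which proves the claim. ∎

### A.4 Proof of Theorem 4.5

Fix $u\in S$, and let $\mathcal G$ be the $\sigma$-field generated by $(\mathbf d_v)_{v\in S\setminus\{u\}}$. By the chain rule, it suffices to bound the mutual information between $\mathbf d_u$ and $\mathcal G$ by $C/n$.

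An edge from $u$ to a vertex outside $S$ changes $\mathbf d_u$ but no other degree in $S$. For a fixed $j$, consider the corresponding birth and death rates
$$B=\sum_{w\in V_j\setminus S}(1-X_{uw})e^{\ell_{uw}},\qquad D=\sum_{w\in V_j\setminus S}X_{uw}.$$
Let $\mathcal D$ be generated by all the degree vectors. We first show that $\mathbb E[D\mid\mathcal D]$ and $\mathbb E[B\mid\mathcal D]$ are functions of $\mathbf d_u$ up to $O_2(1)$.

**Step 1: the death rate.** If $j\ne i$, then $D$ is a coordinate of $\mathbf d_u$. Let $j=i$, and take distinct $w,w',y\in V_i\setminus\{u\}$. Replacing the edges $uw,w'y$ by $uw',wy$ preserves every degree vector. This switching is a bijection between the events with indicators
$$A_y=X_{uw}(1-X_{uw'})X_{w'y}(1-X_{wy}),\qquad A_y'=X_{uw'}(1-X_{uw})X_{wy}(1-X_{w'y}).$$
It multiplies the probability of a graph by
$$\exp\{\ell_{uw'}+\ell_{wy}-\ell_{uw}-\ell_{w'y}+O(1/n)\}=1+O_2(n^{-1/2}).$$
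Hence $\mathbb E[A_y-A_y'\mid\mathcal D]=O_2(n^{-1/2})$.

By (9) and Lemma A.1(c), the averages over $y$ of $X_{w'y}(1-X_{wy})$ and of $X_{wy}(1-X_{w'y})$ are both $\sigma_{ii}^2+O_2(n^{-1/2})$. Averaging over $y$ therefore gives
$$\mathbb E[X_{uw}-X_{uw'}\mid\mathcal D]=O_2(n^{-1/2}).$$

For $w\in V_i\setminus\{u\}$, put $\rho_w=\mathbb E[X_{uw}\mid\mathcal D]-(\mathbf d_u)_i/(n_i-1)$. These variables are exchangeable and sum to zero, so $\mathbb E\rho_w\rho_{w'}\le0$. Consequently
$$\mathbb E\Big(\sum_{w\in V_i\setminus S}\rho_w\Big)^2\le n\,\mathbb E\rho_w^2\le n\,\mathbb E(\rho_w-\rho_{w'})^2\le C.$$
This proves the claim for $D$.

**Step 2: the birth rate.** Put $\theta=\operatorname{logit}\bar p_{ij}$ and
$$\xi_w=\Delta_{uw}\Big(\varphi_j(\mathbf d_w)+\sum_\gamma\tau_\gamma T_\gamma(\bar{\mathbf p};X)\Big),\qquad\Xi=\sum_{w\in V_j\setminus S}(1-X_{uw})\xi_w.$$
Then $\xi_w=O_2(n^{-1/2})$. By (8), $e^{\ell_{uw}}=e^\theta(1+\ell_{uw}-\theta)+O_2(1/n)$. Theorem 4.4(a) gives
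$$B=e^\theta\big(1+\nabla_j\varphi_i(\mathbf d_u)\big)\big(|V_j\setminus S|-D\big)+e^\theta\,\Xi+O_2(1),$$
where the first term is read as zero if $(\mathbf d_u)_j=n_{ij}$. Since $\nabla_j\varphi_i$ is bounded, by Step 1 it suffices to show that $\mathrm{Var}(\Xi)\le C$.

A pair $s$ not containing $u$ affects at most two of the $\xi_w$, each by $O(1/n)$. For $s=uy$,
$$\Delta_s\Xi=-\xi_y\mathbf 1\{y\in V_j\setminus S\}+\tau_{\{i,j,g_y\}}\sum_{w\in V_j\setminus(S\cup\{y\})}(1-X_{uw})\bar X_{wy}.$$
The last sum has mean $O(1)$ by (9), and variance $O(n)$ by Lemma A.1(c). So $\Delta_s\Xi=O_2(n^{-1/2})$. Now (6) gives $\mathrm{Var}(\Xi)\le C(n^2\cdot n^{-2}+n\cdot n^{-1})\le C$.

**Step 3: the information bound.** Write
$$b(d)=\mathbb E[B\mid\mathbf d_u=d],\qquad \tilde b(d)=\mathbb E[B\mid\mathbf d_u=d,\mathcal G]-b(d),$$
and define $m(d)$ and $\tilde m(d)$ in the same way from $D$. By Steps 1 and 2, $\tilde b(\mathbf d_u)$ and $\tilde m(\mathbf d_u)$ are $O_2(1)$. Since $|V_j\setminus S|\ge n_j/2$, exchangeability gives $b(d)\asymp n_{ij}-d_j$ and $m(d)\asymp d_j$.

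Let $h$ be the density, with respect to $\mu_i$, of the conditional law of $\mathbf d_u$ given $\mathcal G$. Put $d'=d+e_j$. Adding the edge $uw$ multiplies the probability of a graph by $e^{\ell_{uw}}$, so
$$\mathbb E[B\mathbf 1\{\mathbf d_u=d\}\mid\mathcal G]=\mathbb E[D\mathbf 1\{\mathbf d_u=d'\}\mid\mathcal G].$$
Taking expectations gives $\mu_i(d)b(d)=\mu_i(d')m(d')$. Dividing the conditional identity by this one gives
$$h(d')-h(d)=h(d)\frac{\tilde b(d)}{b(d)}-h(d')\frac{\tilde m(d')}{m(d')}.$$
Divide by $\sqrt{h(d)}+\sqrt{h(d')}$ and square, to obtain
$$\mu_i(d)b(d)\big(\nabla_j\sqrt h(d)\big)^2\le2\mu_i(d)h(d)\frac{\tilde b(d)^2}{b(d)}+2\mu_i(d')h(d')\frac{\tilde m(d')^2}{m(d')}.$$

Apply (6) to the law of the row of $u$, with $f=\sqrt{h(\mathbf d_u)}$. By (ii), this gives
$$\mathrm{Ent}_{\mu_i}(h)\le C\sum_{j}\sum_d\mu_i(d)(n_{ij}-d_j)\big(\nabla_j\sqrt h(d)\big)^2.$$
Averaging over $\mathcal G$, the mutual information is at most
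$$C\sum_j\mathbb E\left[\frac{\tilde b(\mathbf d_u)^2}{b(\mathbf d_u)}+\frac{\tilde m(\mathbf d_u)^2}{m(\mathbf d_u)}\right],$$
where terms with zero denominator are omitted. Both ratios are always $O(n^2)$, and both denominators exceed $cn$ outside an event of probability $O(e^{-cn})$. The bound $C/n$ follows. ∎

### A.5 Proof of Theorem 4.2(a) and (b)

Let $\mathbf p$ have entries in $[\kappa,1-\kappa]$, and let $z$ again be as in (2). Put $\delta=\max_{i,j}|p_{ij}-\bar p_{ij}|$ and
$$\chi_i=n_i\sum_I\lambda_{iI}\big(\mu_i(I)-\pi_i(I)\big)^2,\qquad\Lambda=\frac1{r_n}\sum_i\chi_i+n^3\tau^2+n^2\delta^2.$$
The grid satisfies
$$\sum_m(1+y_m)^4=\epsilon^{-1}\sum_m(y_{m+1}-y_m)(1+y_m)^{-2}\le C/\epsilon,$$
and hence
$$\sum_Ia_I^2\le C\epsilon^{-L}=Cr_n^2.\tag{16}$$
If $\delta\le n^{-1/2}$, the standardisations based on $\mathbf p$ and $\bar{\mathbf p}$ differ by $O(1)$. In that case $\log(\bar\mu_i/\pi_i)$ is an affine function satisfying
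$$|\log(\bar\mu_i/\pi_i)|\le C\sqrt n\,\delta\,(1+|z|).\tag{17}$$

**Lemma A.3.** $\mathrm{KL}(Q\|P_{\mathbf p})\le Cr_n(1+\Lambda)$.

*Proof.* In (1), $\mathrm{KL}(\bar P\|P_{\mathbf p})\le Cn^2\delta^2$. Also $\mathrm{KL}(Q\|\bar P)\le Cn$, by (5) and (8). This settles the case $\delta>n^{-1/2}$. Assume now that $\delta\le n^{-1/2}$, fix $i$, and drop this index.

For all real $y$, $y(e^y-1)\le C(1+|y|)(e^{y/2}-1)^2$. By (11), the triangle inequality and (17),
$$\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\bar\mu\|\mu)\le C\sum_d(1+|z|^2)(\sqrt\mu-\sqrt{\bar\mu})^2\le C\Sigma+Cn\delta^2,$$
where $\Sigma=\sum_d(1+|z|^2)(\sqrt\mu-\sqrt\pi)^2$. By Theorem 4.4(b), it remains to show that $n\Sigma\le C(\chi+r_n)$. Points outside the grid contribute $o(1/n)$ to $\Sigma$, by the sub-Gaussian tails.

Fix a box $\mathsf B$. Let $a$ be the maximum of $1+|z|^2$ on it, so that its diameter is at most $C\epsilon a^3$. Let $f=\mu/\pi$, and let $f^*$ be the maximum of $f$ on $\mathsf B$. By (17), $\log f$ satisfies the bounds (11). The first differences of $\log\pi$ satisfy the same bound as those of $\log f$.

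Since $a\le C\log^2n$, both $\log f$ and $\log\pi$ oscillate by $o(1)$ on $\mathsf B$. The second differences of $f$ are $O(f^*a/n)$. So there is an affine $g$ with
$$|f-1-g|\le Cf^*\epsilon^2a^7\quad\text{on }\mathsf B.$$

Conditioned on $\mathsf B$, the law $\pi$ is a product measure with nearly equal point masses. Every side contains at least $c\epsilon\sqrt n\to\infty$ lattice points. Let $\Pi$ be conditional expectation given the cell. Then $\mathrm{Var}(\Pi z_j)\ge c\,\mathrm{Var}(z_j)$ for each coordinate. Independence of the coordinates gives $\|g\|_2\le C\|\Pi g\|_2$ for every affine $g$. As $\Pi$ is a contraction,
$$\sum_{d\in\mathsf B}\pi(f-1)^2\le C\sum_{I\subset\mathsf B}\frac{(\mu(I)-\pi(I))^2}{\pi(I)}+C\pi(\mathsf B)(f^*)^2\epsilon^4a^{14}.$$
Divide by $1+f^*$, and use $f\asymp f^*$ on $\mathsf B$. This gives
$$\sum_{d\in\mathsf B}(\sqrt\mu-\sqrt\pi)^2\le C\sum_{I\subset\mathsf B}\frac{(\mu(I)-\pi(I))^2}{\mu(I)+\pi(I)}+C\epsilon^4a^{14}\mu(\mathsf B).\tag{18}$$

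By considering whether or not $\mu(I)+\pi(I)\ge a_I/(nr_n)$, we also have
$$a_I\frac{(\mu(I)-\pi(I))^2}{\mu(I)+\pi(I)}\le\lambda_I(\mu(I)-\pi(I))^2+\frac{a_I^2}{nr_n}.$$
Multiply (18) by $na$ and sum over the boxes. By (16) and the bounded moments of $z$ under $\mu$, we get $n\Sigma\le C(\chi+r_n+n\epsilon^4)$. Since $n\epsilon^4=r_n$, this is the required bound. ∎

**Lemma A.4.** *For each $\eta>0$ there is $K=K(L,\kappa,\eta)$ such that, with probability at least $1-\eta$,*
$$\Psi(\mathbf p;X)\ge c\Lambda-K.$$
*If $Q=\bar P$ and $\delta\le n^{-1/2}$, then also $\Psi(\mathbf p;X)\le Cn^2\delta^2+K$ with probability at least $1-\eta$.*

*Proof.* We treat the three terms of (3) in turn.

*Degrees.* Fix $i$ and drop this index from $\mu,\pi,\lambda,\chi$ and $U$. Put $\Theta=\sum_I\lambda_I^2\mu(I)^2$. We have $\lambda_I\pi(I)\le a_I$ and $\lambda_I\le nr_n$, so (16) gives
$$\Theta\le2\sum_Ia_I^2+2\sum_I\lambda_I^2(\mu(I)-\pi(I))^2\le Cr_n(r_n+\chi).$$

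Suppose first that the degree vectors are independent with law $\mu$. The summand of $U$ indexed by $(u,v)$ then has mean $\chi/n_i$. In its Hoeffding decomposition, the degenerate part has second moment at most $\Theta$. Each linear part has second moment at most
$$\sum_I\lambda_I^2(\mu(I)-\pi(I))^2\mu(I)\le\sqrt\Theta\,\chi/n_i.$$
So for any set of pairs $(u,v)$, the sum of the centred summands, divided by $n_i-1$, has second moment at most
$$C(\Theta+\chi\sqrt\Theta)\le Cr_n^{1/2}(r_n+\chi)^{3/2}.$$

Now split $V_i$ into five nearly equal parts. This writes $U-\chi$ as a sum of 15 such sums, each involving a set $S$ of at most $n_i/2$ vertices. For any event $A$, data processing and Theorem 4.5 give
$$Q_S(A)\le\frac{C+\log2}{\log(1/\mu^{\otimes S}(A))}.$$
Combine this with Chebyshev's inequality under $\mu^{\otimes S}$. With $Q$-probability at least $1-\eta/2$, for all $i$,
$$|U_i-\chi_i|\le K'r_n^{1/4}(r_n+\chi_i)^{3/4}\le\chi_i/2+K''r_n,$$
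where $K'$ and $K''$ depend only on $(L,\kappa,\eta)$.

*Edges.* By Lemma A.1(c), $W_{ij}/n=c_{ij}\,n(\bar p_{ij}-p_{ij})+O_2(1)$, with $c_{ij}\asymp1$.

*Triangles.* Let $\delta\le n^{-1/2}$. By (9), each summand of $T_\gamma(\mathbf p;X)$ has mean
$$\tau_\gamma\sigma_{uv}^2\sigma_{uw}^2\sigma_{vw}^2+O(\delta/n+\delta^3).$$
Each $\Delta_sT_\gamma$ has mean $O(1+n\delta^2)$ and variance $O(n)$. So (6) gives $\mathrm{Var}(T_\gamma)\le Cn^3$, and
$$n^{-3/2}T_\gamma=c_\gamma n^{3/2}\tau_\gamma+O_2(1),\qquad c_\gamma\asymp1.$$
If $\delta>n^{-1/2}$, we use instead $T_\gamma^2\ge0$ and $n^3\tau^2\le Cn\le Cn^2\delta^2$.

These estimates prove the first assertion. When $\delta\le n^{-1/2}$, they also give $\Psi\le C\Lambda+K$ with probability at least $1-\eta$. If in addition $Q=\bar P$, then $\tau=0$, and (17) gives
$$\chi_i\le Cn\,\mathbb E_{\pi_i}\big[(1+|z|^2)(\bar\mu_i/\pi_i-1)^2\big]\le Cn^2\delta^2.$$
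This proves the second assertion. ∎

*Proof of Theorem 4.2(a).* Under the null, the observed and simulated statistics are exchangeable, so the size is at most $\alpha$.

Apply Lemma A.4 with $\eta=\alpha\beta/4$. Each simulated statistic exceeds $K$ with probability at most $\eta$. By Markov's inequality, fewer than $\lfloor\alpha(M+1)\rfloor$ of them do so, except with probability $2\eta/\alpha=\beta/2$. If $C_*$ is large enough, Lemmas A.3 and A.4 show that the observed statistic exceeds $K$, except with probability $\eta$. When both events occur, the test rejects. ∎

*Proof of Theorem 4.2(b).* Fix $\eta>0$. By Lemma A.1(c), there is $K_0=K_0(L,\kappa,\eta)$ such that $\hat{\mathbf p}$ is entrywise within $K_0/n$ of $\bar{\mathbf p}$, except with probability $\eta/2$. At most $K_1=(2K_0+1)^{L^2}$ grid matrices $\mathbf p$ are this close. Apply Lemma A.4 to each of them, with error probability $\eta/(2K_1)$.

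If $Q=\bar P$, taking $\eta=\alpha$ gives a constant $K_\alpha$ such that $\Psi(\hat{\mathbf p};X)\le K_\alpha$ with probability at least $1-\alpha$.

If $\mathrm{KL}(Q\|\bar P)\ge C_*r_n$, then (1) and Lemma A.3 give $\Lambda\ge cC_*-1$ for each of these matrices. Take $\eta=\beta$. For large $C_*$, we get $\Psi(\hat{\mathbf p};X)>K_\alpha$ with probability at least $1-\beta$. ∎

### A.6 Proof of Theorem 4.2(c)

Write $P=P_{\mathbf p}$ and $\pi=\pi_1$, and use (2) with $i=1$. Let $\vartheta>0$ be a small constant, and put $\rho=\vartheta\epsilon^2$. The constants $C$ and $c$ do not depend on $\vartheta$.

**Step 1: the alternatives.** Tile $[0,1)^L$ by $\lceil1/\epsilon\rceil^L\asymp r_n^2$ equal cubes $I$. Fix smooth, compactly supported functions $b^+,b^-:(0,1)^L\to[0,1]$, each equal to 1 on some small cube. Choose them so that the first coordinate lies in $(1/5,2/5)$ on the support of $b^+$, and in $(4/5,1)$ on the support of $b^-$.

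Let $b_I^\pm$ be their rescalings to $I$, viewed as functions of $d$. Put $b_I=b_I^+-c_Ib_I^-$, with $c_I$ chosen so that $\mathbb E_\pi b_I=0$. Since $\pi(d)\asymp n^{-L/2}$ on the unit cube, we have $c_I\asymp1$ and $\pi(I)\le C/r_n^2$. For signs $\nu=(\nu_I)$, define
$$\phi_\nu=\log\Big(1+\rho\sum_I\nu_Ib_I\Big),\qquad F_\nu=\exp\sum_{u\in V_1}\phi_\nu(\mathbf d_u),\qquad Q_\nu\propto F_\nu P.$$

The first differences of $\phi_\nu$ are $O(\vartheta\epsilon/\sqrt n)$, and its second differences are $O(\vartheta/n)$. Thus under $Q_\nu$ we have $q_s=p_s+O(n^{-1/2})$, and the row and column sums of $J$ are $O(\vartheta)$. So $Q_\nu\in\mathcal C_n$ when $\vartheta$ is small.

**Step 2: their total correlation.** Take $Q=Q_\nu$, $u\in V_1$ and $s=uv$, and let $X^u$ be the rest of the row of $u$. The odds of the edge $s$ given $X^u$ are
$$\mathbb E[e^{\ell_s}\mid X^u,X_s=0]=\frac{p_s}{1-p_s}\,e^{\Delta_s\phi_\nu(\mathbf d_u)}\ \mathbb E\big[e^{\mathbf 1\{v\in V_1\}\Delta_s\phi_\nu(\mathbf d_v)}\mid X^u,X_s=0\big].$$
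By Lemma A.1(b), flipping one coordinate of $X^u$ changes the last expectation by $O(n^{-2})$. Comparing with (10), the second differences of $\varphi_1-\phi_\nu$ are $O(n^{-2})$.

Let $h$ be the integer nearest to $\sqrt n/(5\lceil1/\epsilon\rceil)$. At least $cn^{L/2}$ lattice points $d$ satisfy $b_I^+(d)=1$ for some $I$. At each of them, $\phi_\nu(d)=\log(1\pm\rho)$ and $\phi_\nu(d\pm he_1)=0$. Therefore
$$|\varphi_1(d+he_1)-2\varphi_1(d)+\varphi_1(d-he_1)|\ge2\log(1+\rho)-Ch^2/n^2\ge\rho.$$

It follows that $|\varphi_1|\ge\rho/4$ on at least $cn^{L/2}$ points of the unit cube. Since $\bar{\mathbf p}=\mathbf p+O(n^{-1/2})$, each such point has $\bar\mu_1$-mass at least $cn^{-L/2}$. Hence
$$\mathrm{KL}(\mu_1\|\bar\mu_1)\ge\sum_d\bar\mu_1(e^{\varphi_1/2}-1)^2\ge c\rho^2.$$
Every pair lies in exactly two rows, and $\bar P$ is a product measure. By Shearer's inequality, the divergences of the rows sum to at most $2\,\mathrm{KL}(Q_\nu\|\bar P)$. So for every $\nu$,
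$$\mathrm{KL}(Q_\nu\|\bar P)\ge cn\rho^2=c\vartheta^2r_n.\tag{19}$$

**Step 3: comparison with independent degrees.** Put $p=p_{11}$ and $N_1=\binom{n_1}2$. Let $\Omega$ be the event that all degrees in the graph induced on $V_1$ are within $\sqrt n\log n$ of $(n_1-1)p$. By Lemma A.1(c), $\Omega$ has probability $1-o(1)$ under $P$ and, uniformly in $\nu$, under $Q_\nu$.

Let $\mathrm{Bin}_\lambda$ be the law of $n_1$ independent $\mathrm{Bin}(n_1-1,\lambda)$ variables, and let $\mathrm{kl}$ denote the divergence between Bernoulli laws. Consider an induced degree sequence $\mathbf k$ allowed by $\Omega$, with edge density $\lambda$. By (7), for any $p'\in(0,1)$,
$$P(\mathbf k)\le Ce^{-N_1\mathrm{kl}(\lambda,p)}\,\mathrm{Bin}_\lambda(\mathbf k)=Ce^{-N_1\mathrm{kl}(\lambda,p)+2N_1\mathrm{kl}(\lambda,p')}\,\mathrm{Bin}_{p'}(\mathbf k).$$
Choose $p'=p+m/n$ nearest to $\lambda$, with $m\in\mathbb Z$. The exponent is then at most $C-cm^2$.

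Under $P$, the degrees from $V_1$ to the other groups are independent binomial variables, independent also of the induced graph. So on $\Omega$, the law of $(\mathbf d_u)_{u\in V_1}$ under $P$ is bounded by the measure
$$C\sum_{|m|\le C\sqrt n\log n}e^{-cm^2}\,(\pi^{(m)})^{\otimes n_1},\tag{20}$$
where $\pi^{(m)}$ is $\pi$ with $p$ replaced by $p+m/n$.

On the unit cube, $\log(\pi^{(m)}/\pi)=O(|m|/\sqrt n)-(n_1-1)\mathrm{kl}(p,p+m/n)$, and the subtracted term has order $m^2/n$. Hence on the unit cube
$$|\pi^{(m)}/\pi-1|\le C\min\{1,|m|/\sqrt n\}.\tag{21}$$

**Step 4: the second moment.** Let $\mathbb E_m$ denote expectation when the degree vectors are independent with law $\pi^{(m)}$. Put $A_I=n_1\rho\,\mathbb E_mb_I$ and $B_I=n_1\rho^2\,\mathbb E_mb_I^2$. By (21), $\mathbb E_\pi b_I=0$ and $\pi(I)\le C/r_n^2$,
$$\sum_IA_I^2\le\frac{Cn\rho^2m^2}{r_n^2}\le C\vartheta^2m^2,\qquad\sum_IB_I^2\le\frac{Cn^2\rho^4}{r_n^2}=C\vartheta^4.$$

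Let $F$ be the average of $F_\nu$ over all signs. Jensen's inequality gives $\mathbb E_mF\ge1$. Let $\nu,\nu'$ be independent uniform sign vectors. The $b_I$ have disjoint supports, so the inequality $1+y\le e^y$ and Hoeffding's lemma give
$$\mathbb E_mF^2\le\mathbb E_{\nu,\nu'}\exp\sum_I\big\{A_I(\nu_I+\nu_I')+B_I\nu_I\nu_I'\big\}\le e^{C\vartheta^2(1+m^2)}.$$
By (20) and Cauchy–Schwarz, for small $\vartheta$,
$$\mathbb E_P\big[|F-1|\mathbf 1_\Omega\big]\le C\sum_me^{-cm^2}\big(e^{C\vartheta^2(1+m^2)}-1\big)^{1/2}\le C\vartheta.$$

The law proportional to $FP$ is a mixture of the $Q_\nu$, so it gives $\Omega$ probability $1-o(1)$. Under this mixture, a test with size at most $\alpha$ under $P$ therefore rejects with probability at most
$$o(1)+\frac{\alpha+C\vartheta}{1-C\vartheta-o(1)}.$$
Choose $\vartheta$ small, and then $n$ large, so that this is less than $1-\beta$. The test then has power less than $1-\beta$ against some $Q_\nu$. Together with (19) and (1), this proves (c) with $c_*=c\vartheta^2$. ∎
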